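# Learning the positions of Rydberg atoms from arbitrary steady states

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analog quantum simulator must be calibrated with the states it can prepare, and these are seldom ground states or thermal states. Any steady state constrains the Hamiltonian, but it is not clear that these constraints can be resolved with polynomially many measurements. We prove that they can for planar Rydberg arrays with random tweezer displacements. With high probability, every traceless few-body operator is a sum of two commutators of polynomial size, one with the Hamiltonian of the array and one with that of any array of a different shape. Consequently, every steady state that a few-body observable distinguishes from infinite temperature determines the atomic positions, up to a rigid motion and relabeling, from polynomially many snapshots. This includes all $2^N$ eigenstates and the time average of every quench from a computational basis state. No assumption is made about gaps, signs of amplitudes or thermalization. The guarantee concerns the number of measurements, not the classical running time.

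## I. Introduction

In a Rydberg array, the interactions are set by the positions of the atoms [1]. Since the van der Waals coupling falls off as the sixth power of the distance, small tweezer errors noticeably change the simulated Hamiltonian. Simard *et al.* [2] showed that a graph neural network can infer these errors from ground-state correlations. They supported their method with a Hohenberg-Kohn-Henderson theorem: ground-state pair correlations determine the couplings of a transverse-field Ising model. Their proof needs the variational principle and the positivity of the ground state. They suggested that positivity might be dispensable, and named time-dependent data as a next step.

Learning from more general steady states has been studied for some time. Garrison and Grover [3] argued from the eigenstate thermalization hypothesis that one eigenstate encodes the Hamiltonian. Qi and Ranard [4] and Chertkov and Clark [5] reconstructed Hamiltonians from the covariance matrix of an eigenstate. Bairey, Arad and Lindner [6] extended this approach to mixed steady states and time-averaged quenches. The error analyses of Refs. [4,6] depend on the spectrum of a state-dependent matrix, which was studied numerically. Generic uniqueness, which Ref. [4] derives from the existence of one good example, does not exclude an exponential number of measurements.

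Polynomial guarantees are known for Gibbs states [7,8] and for metastable states of a thermal bath [9–11]. They rely on exact or approximate detailed balance. Other methods use the time evolution of known inputs [12,13], including a numerical method for Rydberg positions [14].

A general steady state of a closed system presents three difficulties: **i)** it obeys neither a variational principle nor detailed balance, **ii)** its amplitudes can vanish or cancel, and **iii)** it may have no thermal description. In particular, we know of no earlier polynomial bound valid for all eigenstates of an interacting spin model.

Here we prove such a bound for the task of Ref. [2], the recovery of atomic positions. The proof uses two features of the platform: the tweezer displacements are random, and every pair of atoms interacts.

Section II states the theorem and describes the learning procedure. Section III gives the consequences for steady states and eigenstates, and Sec. IV discusses the limitations. The theorem is proved in Appendices A–C, and the procedure is analyzed in Appendix D.

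## II. Methods

### A. The array and its Hamiltonian

We consider $N$ atoms at positions $x_i\in\mathbb R^2$. In units where $C_6=1$,

$$
H=\Omega\sum_iX_i+\sum_i\delta_iZ_i+\sum_{i<j}J_{ij}Z_iZ_j,\qquad J_{ij}=|x_i-x_j|^{-6}. \tag{1}
$$

The Rabi frequency $\Omega$ is known. The detunings $\delta_i$ are unknown and may depend on the positions, so interactions written with Rydberg occupation numbers are included.

One small parameter $\varepsilon\le 1/N$ bounds all scales. Parameters are *admissible* if

$$
|x_i|\le\varepsilon^{-1},\qquad |x_i-x_j|\ge1\ \ (i\ne j),\qquad |\delta_i|\le\varepsilon^{-1},\qquad \varepsilon\le|\Omega|\le\varepsilon^{-1}.
$$

The true positions are independent, have probability densities at most $\varepsilon^{-1}$, and are almost surely admissible. They are drawn once and then kept fixed. The randomly displaced lattices of Ref. [2] are an example.

A competing Hamiltonian $H'$ has the same $\Omega$ and arbitrary admissible $x',\delta'$, which may depend on $x$. We compare arrays by

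$$
d(x,x')=\min_{g,\pi}\max_i|x'_{\pi(i)}-gx_i|,
$$

where $g$ runs over isometries of the plane and $\pi$ over permutations.

The labels are usually fixed by prior knowledge. Suppose both arrays lie within a twentieth of a lattice spacing of the same square-lattice pattern. If $d$ is small, then $\pi$ is an automorphism of the pattern's nearest-neighbor graph. There are eight such labelings for a full square, and only one for a pattern whose graph has no symmetry.

### B. Rigidity of steady states

Write $M(\sigma,\tau)$ for the entries of a matrix in the $Z$ basis. Call $M$ *$n$-banded* if its entries vanish whenever $\sigma$ and $\tau$ differ at more than $n$ sites.

**Theorem (steady-state rigidity of Rydberg arrays).** *For each integer $b\ge2$ there are constants $N_0$ and $C$ such that, for $N_0\le N\le1/\varepsilon$, the following holds with probability at least $1-\varepsilon$ over $x$. For all admissible $\Omega,\delta,x',\delta'$ with $d(x,x')\ge\varepsilon$, every Pauli string $P\ne\mathbb 1$ on at most $b$ atoms can be written as*

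$$
P=[H,A]+[H',A'], \tag{2}
$$

*where $A$ and $A'$ are $(b+9)$-banded and have entries of modulus at most $\varepsilon^{-C}$.*

We call $x$ *typical* when this conclusion holds. A state commuting with both Hamiltonians gives zero expectation to the right side of Eq. (2), so all its $b$-body marginals are maximally mixed. The bounds on $A$ and $A'$ make this statement stable.

The proof is by contradiction. Since $H'-H$ is diagonal, a common steady state has coherence only between configurations on which $H'-H$ takes equal values. Stationarity under the drive then forces every spin flip to be resonant, either alone or together with a second flip. We first show that so many resonances can occur only if $x'$ consists of a bounded number of rigid pieces of $x$. We then show that one misplaced atom leaves room for $O(N)$ coherent pairs of flips, whereas stationarity requires of order $N^2$.

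Following the entries of a commutator one at a time is in the spirit of Shiraishi's proof of the absence of conserved quantities [15]. The geometric step is related to the reconstruction of generic point sets from unlabeled distances [16]. Here we have only unknown signed sums of couplings, and we need polynomial error bounds.

### C. Learning procedure

In each snapshot, at most $b+10$ chosen atoms are measured in the $X$ or $Y$ basis, and all others in the $Z$ basis. There are polynomially many such settings. Together they give access to the expectation of any $(b+10)$-banded operator.

As in Ref. [6], a candidate $H'$ is tested by checking that expectations $\langle[H',A']\rangle$ are small. Equation (2) supplies a test that a wrong candidate fails. This test depends on the unknown array, so we include one for every pair of points in a fine net of parameters, as in minimum-distance estimation [17]. All tests are estimated from the same snapshots. The output is any candidate that passes its tests.

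## III. Results

Throughout this section $x$ is typical, and $C'$ denotes a sufficiently large constant depending only on $b$.

### A. Predictions from snapshots

Call a state $\rho$ *$\kappa$-informative* if $|\operatorname{tr}P\rho|\ge\kappa$ for some Pauli string $P\ne\mathbb 1$ on at most $b$ atoms. Some such condition is needed, because the maximally mixed state is stationary for every array.

An $n$-banded matrix has operator norm at most $(N+1)^n$ times its largest entry. Hence Eq. (2) gives, for every $\kappa$-informative state,

$$
\|[H,\rho]\|_1+\|[H',\rho]\|_1\ge\kappa\,\varepsilon^{C'}\qquad\text{if } d(x,x')\ge\varepsilon. \tag{3}
$$

**Corollary 1.** *Suppose $\rho$ is $\kappa$-informative and $\|[H,\rho]\|_1\le\kappa\varepsilon^{C'}$. From $(\kappa\varepsilon)^{-C'}$ snapshots of $\rho$, the procedure of Sec. II C returns positions $\hat x$ with $d(x,\hat x)<\varepsilon$, with probability at least $1-\varepsilon$.*

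The proof is in Appendix D. The state may be chosen after the disorder is drawn, and the learner need not know how it was prepared.

### B. Eigenstates and quenches

Take $b=4$. The absolute values of the coefficients in Eq. (1) sum to at most $3\varepsilon^{-2}$. If $\rho$ is not $\kappa$-informative, its energy variance therefore differs by at most $18\kappa\varepsilon^{-4}$ from the infinite-temperature value

$$
N\Omega^2+\sum_i\delta_i^2+\sum_{i<j}J_{ij}^2\ \ge\ N\Omega^2+(\varepsilon/2)^{12}.
$$

For large $N_0$, *every state with energy variance at most $N\Omega^2$ is thus $\varepsilon^{17}$-informative.*

This includes every eigenstate, even at the center of the spectrum. It also includes quenches. A $Z$-basis state has variance exactly $N\Omega^2$, and so does its time average $\bar\rho$ over $[0,T]$. Since $\|[H,\bar\rho]\|_1\le2/T$, Corollary 1 applies for polynomial $T$. Neither the initial configuration nor the individual waiting times need be known.

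Likewise, every state with $|\operatorname{tr}\rho H|\ge\varepsilon$ is $\varepsilon^4$-informative. This covers the time average after an imperfect adiabatic ramp, unless the ramp ends at essentially the infinite-temperature energy.

### C. A stable Hohenberg-Kohn theorem for excited states

**Corollary 2.** *If $d(x,x')\ge\varepsilon$, every unit vector $\psi$ satisfies*

$$
\operatorname{Var}_\psi(H)+\operatorname{Var}_\psi(H')\ge\varepsilon^{C'}. \tag{4}
$$

*Moreover, any eigenstate of $H$ and any eigenstate of $H'$ differ by at least $\varepsilon^{C'+5}$ in some Pauli correlation function on at most four atoms.*

*Proof.* If $\operatorname{Var}_\psi(H)>N\Omega^2$, Eq. (4) is immediate. Otherwise $\psi$ is $\varepsilon^{17}$-informative. We then use Eq. (3) and the identity $\|[H,|\psi\rangle\langle\psi|]\|_1=2\operatorname{Var}_\psi(H)^{1/2}$.

For the second claim, Eq. (4) shows that the variances of $H'$ in the two eigenstates differ by at least $\varepsilon^{C'}$. This difference is at most $27\varepsilon^{-4}$ times the largest difference between their correlation functions on at most four atoms. ∎

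## IV. Conclusions and discussion

The geometry of a randomly displaced Rydberg array is stably encoded in every steady state that differs from infinite temperature on a few atoms. Ground-state preparation and thermalization are therefore unnecessary for calibration with polynomially many measurements. Compared with the theorem of Ref. [2], we allow far more general states and obtain stability. In exchange, we use the geometric form of the couplings and measurements outside the $Z$ basis.

The result has several limitations: **i)** the constants $C$ and $N_0$ are not computed, and the proof makes them very large, **ii)** the estimator is an exhaustive search, **iii)** the argument resolves the weak couplings between distant atoms and does not apply to truncated interactions, and **iv)** relabelings by a symmetry of the nominal pattern are not excluded. An efficient reconstruction algorithm and a comparable bound for short-range spin models remain open.

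## Appendix A: Two geometric lemmas

In the appendices, constants depend only on $b$. The constant $N_0$ is chosen last, so $\varepsilon\le1/N_0$ is as small as needed. We write $f(z)=|z|^{-6}$.

The first lemma is a standard Łojasiewicz-type estimate.

**Lemma 1.** *Let $E(s,\eta,\theta)\subset[-1/s,1/s]^n$ be a semialgebraic family of sets, indexed by $0<s<1$, $0\le\eta\le1$ and a real vector $\theta$. Assume that:*

- *the sets grow as $\eta$ increases or $s$ decreases;*
- *for each $s$, the set $\{(\eta,\theta,y):y\in E(s,\eta,\theta)\}$ is compact;*
- *every $E(s,0,\theta)$ has empty interior.*

*Then there is $c>0$ such that $\operatorname{vol}E(s,\eta,\theta)\le s^2\eta^c$ whenever $s\le c$ and $0<\eta\le s^{1/c}$.*

*Proof.* Let $e(s)$ be the infimum of the $\eta$ for which some $E(s,\eta,\theta)$ contains a closed coordinate cube of side $s$. Set $e(s)=1$ if there is no such $\eta$. By compactness, $e(s)>0$. The function $e$ is semialgebraic, so $e(s)>s^D$ for some $D\ge1$ and all small $s$ [18, Sec. 2.6].

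Suppose $\eta\le s^D$ and put $s'=\eta^{1/D}$. The set $E(s,\eta,\theta)\subset E(s',\eta,\theta)$ contains no cube of side $s'$. Every grid cube of that side which meets the set therefore meets its boundary. This boundary is semialgebraic, of bounded complexity and of dimension less than $n$. It thus meets $O((ss')^{1-n})$ grid cubes [19]. The volume is $O(s^{1-n}\eta^{1/D})$, which proves the claim for small $c$. ∎

In our applications, compactness is obtained by bounding all variables by $1/s$ and requiring the relevant distances to be at least $s$. For $s\le\varepsilon$, one or two of the random positions fall in such a set with probability at most $\eta^c$.

The second lemma uses the form of the interaction. Identify the plane with $\mathbb C$. For a finitely supported $\mu:\mathbb C\to\{0,\pm1\}$, put

$$
\Phi_\mu(z)=\sum_a\mu(a)f(z-a).
$$

**Lemma 2.** *For every $m$ there is $n_0\ge3$ with the following property. Let $q\in\{1,2\}$. For $j$ in a finite set and $1\le p\le q$, let $\mu_{jp}$ and $\mu'_{jp}$ have supports of size at most $m$, and let $c_j\in\mathbb R$. Assume that, for each $p$, the supports of the $\mu_{jp}$ together contain at least $n_0$ points.*

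*Suppose that for every $z$ in a nonempty open subset of $\mathbb C^q$ there is $z'\in\mathbb C^q$ with*

$$
\sum_p\Phi_{\mu_{jp}}(z_p)=\sum_p\Phi_{\mu'_{jp}}(z'_p)+c_j\quad\text{for all }j, \tag{A1}
$$

*all terms being finite. Then there are an isometry $g$ and an index $p$ such that $\mu'_{j1}\circ g=\mu_{jp}$ for all $j$.*

*Proof.* By semialgebraic choice [18], we may shrink the open set to a connected one on which $z'$ is a real-analytic algebraic function of $z$. Put $\zeta=\bar z$ and $\zeta'=\overline{z'}$. The $4q$ coordinate functions generate a finite extension $\mathbb K$ of the rational function field $\mathbb C(z,\zeta)$. The left side of Eq. (A1) is

$$
G_j=\sum_{p,a}\mu_{jp}(a)(z_p-a)^{-3}(\zeta_p-\bar a)^{-3}.
$$

*The correspondence has bounded degree.* We claim that the Jacobian of $(G_j)$ has rank $2q$. Otherwise its minors give a nonzero polynomial vector field that annihilates all $G_j$ and has degree bounded in terms of $m$. If $a$ lies in the support of some $\mu_{jp}$, the fourth-order pole at $z_p=a$ must cancel. Hence the $\partial/\partial z_p$ component is divisible by $z_p-a$. For large $n_0$ this component vanishes. The same applies to the other components, a contradiction.

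Thus $2q$ of the $G_j$ are algebraically independent. They lie in $\mathbb C(z',\zeta')$, so no primed coordinate is constant. By the implicit function theorem, the Zariski closure of the graph of $(z',\zeta')$ is a component of the variety defined by the corresponding $2q$ equations, with denominators cleared. Bézout's inequality bounds its degree by a constant $D=D(m)$, and projection does not increase degree [20]. Each primed coordinate $u$ therefore satisfies an irreducible equation $Q_u(z,\zeta,u)=0$ of degree at most $D$.

*The correspondence is conformal.* Fix $p$. Expand $Q_u$ in the unprimed variables other than $z_p$, with coefficients in $\mathbb C[z_p,u]$. If any of those variables occurs, irreducibility implies that the coefficients have no common factor. They then have at most $D^2$ common zeros.

Let $a$ lie in the support of some $\mu_{jp}$, and extend the $(z_p-a)$-adic valuation to $\mathbb K$. Since $G_j$ has negative valuation, Eq. (A1) shows that $u-e$ has positive valuation for some primed coordinate $u$ and some $e\in\mathbb C$. It follows that $z_p-a$ divides $Q_u(z,\zeta,e)$. So $(a,e)$ is a common zero of the coefficients of $Q_u$.

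If $n_0>2qD^2$, some $Q_u$ must therefore involve only $z_p$ and $u$. On a smaller product set, some $z'_{p'}$ is then a holomorphic or antiholomorphic function of $z_p$ alone. These functions are nonconstant, so $p\mapsto p'$ is a bijection.

*The correspondence is an isometry.* Take $p$ with $p'=1$. After reflecting the primed plane if necessary, $z'_1=\phi(z_p)$ with $\phi$ holomorphic. Freeze the other variable, if there is one. Treating $z_p$ and $\bar z_p$ as independent in Eq. (A1) gives

$$
\sum_a\mu_{jp}(a)F_a(z)\overline{F_a(y)}-c'_j=\sum_{a'}\mu'_{j1}(a')F'_{a'}(z)\overline{F'_{a'}(y)},
$$

where $F_a=(z-a)^{-3}$ and $F'_{a'}=(\phi-a')^{-3}$. Each of the families $\{1,F_a\}$ and $\{1,F'_{a'}\}$ is linearly independent. Compare the spans of the two sides as $y$ varies. We find that $c'_j=0$ and that the $F_a$ and the $F'_{a'}$ span the same space.

Hence $(\phi-a')^3$ is rational in $z$ for at least three values of $a'$. Its second divided difference in $a'$ is $3\phi$ plus a constant, so $\phi$ is rational. By symmetry $z$ is rational in $\phi$, so $\phi$ is a Möbius map. Since $F'_{a'}$ vanishes at infinity, $\phi$ is affine. Comparing poles and their weights $\pm1$ gives $|\phi'|=1$ and $\mu'_{j1}\circ\phi=\mu_{jp}$. ∎

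## Appendix B: Properties of a typical array

Set $m=2b+12$, take $n_0$ from Lemma 2, and put $n_1=n_0+m$ and $n_2=2^{n_0}n_1$. For a competing array write

$$
w_{ij}=f(x'_i-x'_j)-f(x_i-x_j),\qquad w_{ii}=0.
$$

The conclusion of each of the next three lemmas holds with probability at least $1-\varepsilon/3$ over $x$.

**Lemma 3.** *There is a constant $C_1$ such that the distances of distinct pairs of atoms differ by at least $\varepsilon^{C_1}$, and*

$$
\Big|\sum_{i\in\Delta}\pm J_{ki}\Big|\ge\varepsilon^{C_1}
$$

*for all signs, all $\Delta$ with $1\le|\Delta|\le b$, and all $k\notin\Delta$.*

*Proof.* Each quantity vanishes on no open set when regarded as a function of one suitably chosen position. Apply Lemma 1 and take a union bound over the polynomially many quantities. ∎

Given tolerances $s$ and $\eta$, call three sites *matched* if their primed positions all lie within $s$ of the set $g(x)$ for a single isometry $g$.

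Let $a\in[-3/\varepsilon,3/\varepsilon]^N$ and let $\Sigma$ be a set of sites. A block $(i_1,\dots,i_q)$ of one or two sites outside $\Sigma$ is *constrained over $\Sigma$* if it satisfies a system of at most $n_2$ inequalities

$$
\Big|\sum_{p\le q}\sum_{k\in\Sigma}\mu_{jp}(k)\,w_{i_pk}-c_j\Big|\le\eta \tag{B1}
$$

with the following properties.

1. Each $\mu_{jp}\in\{0,\pm1\}^\Sigma$ has at most $m$ nonzero entries.
2. Each $c_j$ is a sum of at most $m$ terms $\pm a_l/2$ or $\pm w_{lk}$, with $l,k\in\Sigma$.
3. For each $p$, the supports of the $\mu_{jp}$ together contain at least $n_0$ sites.
4. The supports of the $\mu_{j1}$ together contain an unmatched triple.

**Lemma 4.** *There is a constant $K\ge1$ such that, for each constant $D\ge2$, the following holds with $s=\varepsilon^D$ and $\eta=\varepsilon^{C_2}$ for some constant $C_2>D$. For all admissible $x'$, all $a$ and all nonempty $\Sigma$, any family of disjoint blocks constrained over $\Sigma$ has fewer than $K|\Sigma|$ members.*

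*Proof.* Let $|\Sigma|=n$. For $l\in\Sigma$, round $x'_l$ and $a_l$ to a grid of mesh $\eta$. For large $C_2$ there are at most $\eta^{-4n}$ outcomes. After rounding, Eq. (B1) holds with tolerance $O(\eta)$, and unmatched triples remain unmatched at tolerance $s/2$.

Fix $\Sigma$, the rounded values, and $Kn$ disjoint blocks with their systems. Condition on the true positions in $\Sigma$. From property 4 we retain only the following consequence: for every isometry $g$, one primed point of the triple is at distance at least $s/2$ from all $gx_l$ with $l$ in the supports. This is a closed semialgebraic condition on data that are now fixed. If it fails, these choices contribute nothing to the bad event.

For each block, consider the set of its true positions for which some primed positions satisfy its system. At zero tolerance this set has empty interior, by Lemma 2 and properties 3 and 4. There are finitely many types of system. Lemma 1 therefore bounds the probability of the set by $O(\eta^c)$, with $c$ independent of $D$ and $n$. Different blocks are conditionally independent.

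A block and its system can be chosen in $\varepsilon^{-O(1)}$ ways. The total failure probability is thus at most

$$
\sum_{n\ge1}\Big[\varepsilon^{-1}\eta^{-4}\big(\varepsilon^{-O(1)}\eta^c\big)^K\Big]^n.
$$

Take $K=\lceil12/c\rceil$, and take $C_2$ so large that $\varepsilon^{-O(1)}\eta^c\le\eta^{c/2}$. The bracket is then at most $\eta^2/\varepsilon$, and the sum is below $\varepsilon/3$. ∎

An *$(r,\xi)$-cover* of $x'$ consists of isometries $g_1,\dots,g_r$ with $|g_\nu(0)|\le3/\varepsilon$, together with maps $\nu(\cdot)$ and $\pi(\cdot)$, such that

$$
|x'_i-g_{\nu(i)}x_{\pi(i)}|\le\xi\quad\text{for all }i.
$$

The map $\pi$ need not be injective. Let $S_\nu$ be the set of sites $i$ for which $\pi^{-1}(i)$ is either empty or a single site $i'$ with $\nu(i')=\nu$.

Say that $i$ is *tied to $k$* if

$$
\Big|\sum_v(\alpha_vw_{kv}+\beta_vw_{lv})\Big|\le\xi \tag{B2}
$$

for some site $l$ and some $\alpha,\beta\in\{0,\pm1,\pm2\}^N$ with at most $m$ nonzero entries each. We require $\alpha_i\ne0$ and $i\notin\{k,l,\pi(k),\pi(l)\}$, and we require $\beta=0$ if $l=k$.

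**Lemma 5.** *For each constant $r$ there are constants $C_3$ and $L$ such that the following holds with $\xi=\varepsilon^{C_3}$. For every admissible $x'$ and every $(r,\xi)$-cover of it, if $g_\nu x_k$ is at distance at least $\varepsilon$ from all points of $x'$, then at most $L$ sites of $S_\nu$ are tied to $k$.*

*Proof.* Round the isometries so that points in the disc of radius $1/\varepsilon$ move by at most $\xi$. For large $C_3$ there are at most $\xi^{-4r}$ outcomes. Replace each $x'_v$ by $x''_v=g_{\nu(v)}x_{\pi(v)}$. Then Eq. (B2) holds with tolerance $O(\xi)$ and involves at most $4m+4$ true positions.

Let $i\in S_\nu$ be tied to $k$. As a function of $y=x_i$, the sum in Eq. (B2) is a constant plus

$$
-\alpha_if(y-x_k)-\beta_if(y-x_l)+\alpha_{i'}f(y-g_\nu^{-1}x''_k)+\beta_{i'}f(y-g_\nu^{-1}x''_l).
$$

The last two terms are absent if $i$ has no preimage $i'$. The pole at $x_k$ has a nonzero coefficient and is at distance at least $\varepsilon/2$ from the other poles present. So the function is constant on no open set. By Lemma 1 with $s=\varepsilon^2$, this separation and the inequality hold together with probability $O(\xi^c)$, given all other positions.

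If more than $L=n(4m+4)$ sites are tied to $k$, we can select $n$ of them so that none occurs in an earlier selected inequality. Integrating over their positions in reverse order multiplies the probabilities. Each inequality has $\varepsilon^{-O(1)}$ possible descriptions, including the relevant values of $\nu$ and $\pi$. The failure probability is therefore at most

$$
\xi^{-4r}\big(\varepsilon^{-O(1)}\xi^c\big)^n.
$$

This is below $\varepsilon/3$ for $n=\lceil10r/c\rceil$ and large $C_3$. ∎

## Appendix C: Proof of the theorem

### 1. Constants and notation

Take $K$ from Lemma 4. Let $n_3$ be a sufficiently large constant depending on $K,n_1,n_2$, as specified in Step 2. Put $n_4=4n_3+b$ and $r=2n_4^2$, and take $\xi$ from Lemma 5. Set $s=\varepsilon^2\min(\xi,\varepsilon^{C_1})$, and take $\eta<s$ from Lemma 4. Finally, put

$$
\lambda=\varepsilon^{C_1+7},\qquad\gamma=\varepsilon^{14}\lambda\eta.
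$$

Assume that $x$ satisfies the conclusions of Lemmas 3–5 and that $d(x,x')\ge\varepsilon$.

An *entry* is a pair $\omega=(\sigma,\tau)$ of spin configurations. Let $\Delta(\omega)$ be the set of sites where they differ. An entry has $2N$ *slots*, $i_L$ in $\sigma$ and $i_R$ in $\tau$. Superscripts denote flips, and the empty slot $\emptyset$ flips nothing. The distance between two entries is the number of slots in which they differ.

**Claim.** *There is no matrix $R$ and entry $\omega_0$ such that $1\le|\Delta(\omega_0)|\le b$, $|R(\omega_0)|=1$, and both $[H,R]$ and $[H',R]$ have modulus at most $\gamma$ at all entries within distance 9 of $\omega_0$.*

Suppose there is such a pair. We derive a contradiction in Secs. C2 and C3, and deduce the theorem in Sec. C4.

### 2. Consequences of stationarity

Let $V$ be the diagonal part of $H$, and write $V(\omega)=V(\sigma)-V(\tau)$. Then

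$$
\sum_iR(\omega^{i_L})-\sum_iR(\omega^{i_R})=\Omega^{-1}\big([H,R](\omega)-V(\omega)R(\omega)\big). \tag{C1}
$$

Since $|V(\omega)|\le4\varepsilon^{-2}$, the absolute values of all coefficients in this equation sum to at most $\varepsilon^{-4}$. This gives two rules. We use them only within distance 9 of $\omega_0$, and only when the resulting lower bound exceeds $\gamma$.

*Partner rule.* For every slot $u$ there is $v\ne u$, possibly empty, with

$$
|R(\omega^{uv})|\ge\varepsilon^4|R(\omega)|.
$$

This follows from Eq. (C1) at $\omega^u$. We call $v$ a *partner* of $u$ at $\omega$.

*Triple rule.* Let $T$ consist of three slots on the same side, and let $u\in T$. There are distinct $u',u''\in T$ and $v\notin\{u',u''\}$, possibly empty, with

$$
|R(\omega^{u'u''v})|\ge\varepsilon^5|R(\omega^u)|.
$$

Indeed, one of the three sums $R(\omega^{u'})+R(\omega^{u''})$ has modulus at least $\tfrac23|R(\omega^u)|$. Apply Eq. (C1) at the corresponding entry $\omega^{u'u''}$.

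Call an entry *heavy* if it is within distance 7 of $\omega_0$ and $|R|\ge\varepsilon^9\lambda$ there. The operator $W=H'-H$ is diagonal, so $[W,R](\omega)=W(\omega)R(\omega)$ with $W(\omega)=W(\sigma)-W(\tau)$. If $v$ is a partner of $u$ at a heavy entry $\omega$, it follows that

$$
|W(\omega^{uv})-W(\omega)|\le\frac{4\gamma}{\varepsilon^{13}\lambda}\le\eta.
$$

Put $h_i(\sigma)=\delta'_i-\delta_i+\sum_kw_{ik}\sigma_k$, so that flipping spin $i$ changes $W(\sigma)$ by $-2\sigma_ih_i(\sigma)$. For $u=i_L$ we obtain

$$
\begin{aligned}
|h_i(\sigma)|&\le\eta/2&&\text{if }v=\emptyset,\\
|\sigma_ih_i(\sigma^l)+\sigma_lh_l(\sigma)|&\le\eta/2&&\text{if }v=l_L,\\
|\sigma_ih_i(\sigma)-\tau_lh_l(\tau)|&\le\eta/2&&\text{if }v=l_R.
\end{aligned} \tag{C2}
$$

The same relations hold with the two sides exchanged.

### 3. Proof of the claim

**Step 1. For every site $k$ there is an entry $\omega_k$ within distance 3 of $\omega_0$ with $k\in\Delta(\omega_k)$ and $|R(\omega_k)|\ge\lambda$.**

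Suppose this fails for $k$. Then $k\notin\Delta(\omega_0)$. Write $\bar\omega=\omega^{k_Lk_R}$, and let $\omega$ be either $\omega_0$ or $\omega_0^u$ with $u\notin\{k_L,k_R\}$. In Eq. (C1) at $\omega^{k_L}$, every entry other than $\omega$ and $\bar\omega$ has $k\in\Delta$. Hence

$$
|R(\omega)-R(\bar\omega)|\le\varepsilon^{-4}\lambda.
$$

Now subtract Eq. (C1) at $\bar\omega_0$ from Eq. (C1) at $\omega_0$. Using these bounds, we find

$$
|V(\omega_0)-V(\bar\omega_0)|\le\varepsilon^{-7}\lambda=\varepsilon^{C_1}.
$$

The left side equals $4|\sum_{i\in\Delta(\omega_0)}\pm J_{ki}|$, which contradicts Lemma 3.

**Step 2. Every set of $n_4$ sites contains a matched triple.**

Suppose some set of $n_4$ sites contains none. From its sites outside $\Delta(\omega_0)$, form disjoint groups $G_1,\dots,G_{n_3}$ of four. Let $\sigma^{(0)}$ be the left configuration of $\omega_0$.

We first find, for each $j$, a heavy entry within distance 5 of $\omega_0$ whose two configurations $\sigma^{(j)},\tau^{(j)}$ have these properties:

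- $\sigma^{(j)}$ differs from $\sigma^{(0)}$ at two or more sites of $G_j$;
- $\sigma^{(j)}$ differs from $\tau^{(j)}$ somewhere in $G_j$.

Start from $\omega_k$ with $k\in G_j$. Relative to $\omega_0$, its two sides have different sets of flips in $G_j$. If one side has two or more, we are done. Otherwise one side has a single flip $u$ in $G_j$, at a site not flipped on the other side. Choose three sites of $G_j$, including that one, which are not flipped on the other side. Apply the triple rule to $\omega=\omega_k^u$ and the slots of these sites on the side of $u$. Among the three sites, the resulting entry has at least two flips on one side and at most one on the other, as required.

By the symmetry of Eq. (C2), we may regard $\sigma^{(j)}$ as the left side. Let $B$ be the set of sites where some $\sigma^{(j)}$ or $\tau^{(j)}$ differs from $\sigma^{(0)}$. It has bounded size. Put $a_l=h_l(\sigma^{(0)})$. For each $i\notin B$, choose a partner $v_j$ of $i_L$ at the $j$th entry. We make two observations.

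*(a) Let $\Sigma\supseteq B$ and $i\notin\Sigma$. If, for $n_1$ indices $j$, the partner $v_j$ is empty or belongs to a site of $\Sigma$, then $\{i\}$ is constrained over $\Sigma$.*

Let $\hat\sigma^{(j)}$ be $\sigma^{(j)}$ with $l$ flipped if $v_j=l_L$, and $\sigma^{(j)}$ otherwise. By Eq. (C2), $h_i(\hat\sigma^{(j)})$ is within $\eta/2$ of $0$, $\pm h_l(\sigma^{(j)})$ or $\pm h_l(\tau^{(j)})$, with $l\in\Sigma$. Subtract the relation for one fixed index $*$ and divide by two. This gives Eq. (B1) with

$$
\mu_{j1}=(\hat\sigma^{(j)}-\hat\sigma^{(*)})/2.
$$

Properties 1 and 2 hold because $\sigma^{(j)}$ and $\tau^{(j)}$ differ from $\sigma^{(0)}$ at no more than $b+5$ sites each. Each $\hat\sigma^{(j)}$ still differs from $\sigma^{(0)}$ in $G_j$, while $\hat\sigma^{(*)}$ differs from $\sigma^{(0)}$ in at most $b+6$ groups. So the supports meet at least $n_0$ groups, which gives properties 3 and 4.

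*(b) If $n_2$ of the $v_j$ coincide, then $\{i\}$ or $\{i,l\}$ is constrained over $B$, where $l$ is the site of the common partner.*

If that partner is empty or $l\in B$, use (a). If it is $i_R$, Eq. (C2) directly gives a system with $\mu_{j1}=(\sigma^{(j)}-\tau^{(j)})/2$ and $c_j=0$.

Otherwise $l\notin B\cup\{i\}$. Subtracting relations gives a two-site system with $c_j=0$ and

$$
\mu_{j1}=(\sigma^{(j)}-\sigma^{(*)})/2,\qquad\mu_{j2}=\pm\mu_{j1}\ \text{ or }\ \pm(\tau^{(j)}-\tau^{(*)})/2.
$$

Only property 3 for $p=2$ can fail, and only in the last case. If it does, the $\tau^{(j)}$ take at most $2^{n_0}$ values, so $n_1$ of them coincide. Subtracting within this subfamily gives a one-site system. This proves (b).

Suppose that (b) applies to at least $N/3$ sites $i$. If one site $l$ serves as the common partner of at least $\sqrt N$ other sites, then (a) shows that these are all constrained over $B\cup\{l\}$. If there is no such $l$, each site lies in at most $\sqrt N+1$ of the blocks from (b). A greedy choice then gives at least $N/(6\sqrt N+6)$ disjoint blocks constrained over $B$. Both alternatives contradict Lemma 4 for large $N$.

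Hence at least $N/2$ sites $i\notin B$ have no partner repeated $n_2$ times. Each of them has partners at $n_3/(2n_2)-2$ or more distinct sites other than $i$. Form $\Sigma$ by adding each site to $B$ independently with probability $1/(100K)$. We choose $n_3$ so large that (a) applies to each such $i$ with probability at least $3/4$.

The expected number of constrained single sites is then at least $3N/8$. The expectation of $K|\Sigma|$ is at most $N/100+K|B|$. Some choice of $\Sigma$ therefore contradicts Lemma 4. This proves Step 2.

**Step 3. The array $x'$ has an $(r,\xi)$-cover.**

Take a maximal set $M$ of sites containing no matched triple. By Step 2, $|M|<n_4$. Each site outside $M$ forms a matched triple with two sites of $M$.

Since $4s<\varepsilon^{C_1}$, Lemma 3 shows that these two primed points can be matched with at most one unordered pair of points of $x$. There are two orders for that pair, and two orientations for the isometry. Once these are fixed, any two matching isometries differ by at most $2s+8s/\varepsilon\le\xi-s$ on the disc of radius $1/\varepsilon$.

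Thus $4\binom{|M|}{2}$ isometries cover all primed points outside $M$ with error at most $\xi$. One translation for each site of $M$ completes the cover.

**Step 4. Counting pairs of flips.**

At least $N/2$ sites have at most one preimage under $\pi$, so $|S_\nu|\ge N/(2r)$ for some $\nu$. There is a site $k$ such that $g_\nu x_k$ is at distance at least $\varepsilon$ from all points of $x'$. Otherwise the separation of the atoms would give a bijection showing $d(x,x')<\varepsilon$.

Obtain $S$ from $S_\nu$ by removing $k$, $\pi(k)$, the sites of $\Delta(\omega_k)$ and all sites tied to $k$. By Lemma 5,

$$
|S|\ge N/(2r)-O(1).
$$

From now on, flips are counted relative to $\omega_k$. Call a pair of sites in $S$ *active* if some heavy entry within distance 4 of $\omega_k$ has left flips at both.

*Every triple in $S$ contains an active pair.* Let $T$ be its three left slots. Take $u\in T$ and a partner $v$ of $u$ at $\omega_k$. If $v\in T$, the entry $\omega_k^{uv}$ gives an active pair. Otherwise apply the triple rule with $\omega=\omega_k^v$. It gives an entry within distance 4 of $\omega_k$, with two flips in $T$ and with $|R|\ge\varepsilon^9\lambda$. Each pair lies in $|S|-2$ triples, so there are at least $\frac13\binom{|S|}2$ active pairs.

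*There are at most $480N$ active pairs.* Consider the heavy entries $(\sigma,\tau)$ that witness active pairs. Color each by a partner $v$ of $k_L$ and the four spins $\sigma_k,\tau_k,\sigma_l,\tau_l$. Here $l$ is the site of $v$, and $l=k$ if $v$ is empty. There are at most $32N$ colors.

No color has both $v=k_R$ and $\sigma_k=\tau_k$. Since $k\in\Delta(\omega_k)$, such an entry would use one flip at $k$ and two left flips in $S$. It would have at most one right flip in $S$, so $\sigma_i\ne\tau_i$ for some $i\in S$. Equation (C2) would then tie $i$ to $k$, with $\alpha=(\sigma-\tau)/2$.

For every other color, fix a representative $(\sigma^*,\tau^*)$. Suppose an entry $(\sigma,\tau)$ of that color has a left flip at a site $i\in S\setminus\{l,\pi(l)\}$ where the representative has no flip on either side. Subtracting their relations (C2) gives Eq. (B2) with

$$
\alpha=\begin{cases}(\sigma+\tau-\sigma^*-\tau^*)/2,&v=k_R,\\(\sigma-\sigma^*)/2,&\text{otherwise.}\end{cases}
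$$

Here $\beta=0$ if $l=k$, and otherwise $\beta$ is $\pm\alpha$ or $\pm(\tau-\tau^*)/2$. In each case $\alpha_i\ne0$. So $i$ is tied to $k$, contrary to the definition of $S$.

The left flips in $S$ of all entries of one color are therefore confined to six sites: $l$, $\pi(l)$ and the at most four sites flipped in the representative. Each color contributes at most 15 active pairs.

We have obtained $\frac13\binom{|S|}2\le480N$, which is false for large $N$. This proves the claim.

### 4. The commutator identity

For a matrix $M$, put

$$
\|M\|_*=\sum_{|\Delta(\omega)|\le b+9}|M(\omega)|.
$$

By homogeneity, the claim bounds $|R(\omega_0)|$ by $\gamma^{-1}$ times the largest commutator entry within distance 9 of $\omega_0$, for every matrix $R$. Each entry lies in at most $(2N+1)^9$ such balls. Hence

$$
\sum_{1\le|\Delta(\omega)|\le b}|R(\omega)|\le\gamma^{-1}(2N+1)^9\big(\|[H,R]\|_*+\|[H',R]\|_*\big).
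$$

This bounds $|\operatorname{tr}PR|$ when $P$ is not diagonal. If $P$ is diagonal and acts on site $k$, then

$$
\operatorname{tr}PR=\tfrac12\sum_\sigma P(\sigma,\sigma)\big[R(\sigma,\sigma)-R(\sigma^k,\sigma^k)\big].
$$

Equation (C1) at $(\sigma^k,\sigma)$ expresses the bracket through one entry of $[H,R]$ and entries of $R$ with $|\Delta|\in\{1,2\}$. In both cases, for a suitable constant $C$,

$$
|\operatorname{tr}PR|\le\varepsilon^{-C}\big(\|[H,R]\|_*+\|[H',R]\|_*\big)\quad\text{for all }R.
$$

Thus $\operatorname{tr}PR$ is a well-defined linear functional of the entries of the two commutators with $|\Delta|\le b+9$. Its norm with respect to $\ell^1$ is at most $\varepsilon^{-C}$. By the Hahn–Banach theorem there are $(b+9)$-banded $A,A'$, with entries bounded by $\varepsilon^{-C}$, such that

$$
\operatorname{tr}PR=-\operatorname{tr}A[H,R]-\operatorname{tr}A'[H',R]\quad\text{for all }R.
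$$

By cyclicity of the trace, this is Eq. (2). ∎

## Appendix D: Proof of Corollary 1

Let $\mathcal A$ be the set of $(b+9)$-banded matrices with entries bounded by $\varepsilon^{-C}$. Their operator norms are at most some $\Lambda=\varepsilon^{-O(1)}$. We take $C'$ large enough that $\Lambda\|[H,\rho]\|_1\le\kappa/10$.

Choose a net $\mathcal N$ of admissible Hamiltonians with mesh $\kappa/(20\Lambda)$ in operator norm. There are $3N$ parameters, so we may take

$$
\log|\mathcal N|=O\big(N\log(1/\kappa\varepsilon)\big).
$$

Consider each $H_1,H_2\in\mathcal N$ and each Pauli string $P\ne\mathbb 1$ on at most $b$ atoms. If possible, choose $A,A'\in\mathcal A$ with

$$
\|P-[H_1,A]-[H_2,A']\|\le\kappa/10,
$$

and call $[H_2,A']$ a *test* for $H_2$. These choices do not depend on the data.

Each test is $(b+10)$-banded and has entries of size $\varepsilon^{-O(1)}$. It is therefore a sum of at most $(2N+1)^{b+10}$ terms, one for each measurement setting of Sec. II C. Each term is a string of $X$'s and $Y$'s, multiplied by a function of the remaining $Z$'s that is bounded by $\varepsilon^{-O(1)}$. By Hoeffding's inequality and a union bound, $(\kappa\varepsilon)^{-O(1)}$ snapshots estimate all tests to within $\kappa/10$, with probability at least $1-\varepsilon$.

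Output the positions of any $H_2$ whose estimated tests all have modulus at most $\kappa/2$. Let $H_1$ be the net point nearest to $H$. For every $A\in\mathcal A$,

$$
|\operatorname{tr}\rho[H_1,A]|\le\Lambda\|[H,\rho]\|_1+2\Lambda\|H-H_1\|\le\kappa/5.
$$

So $H_1$ passes, and an output exists.

Now suppose that the positions of $H_2$ are at distance at least $\varepsilon$ from $x$. Take $P$ with $|\operatorname{tr}P\rho|\ge\kappa$. By the theorem, a test was chosen for $(H_1,H_2,P)$. Its expectation has modulus at least $\kappa-\kappa/10-\kappa/5=7\kappa/10$. Its estimate has modulus greater than $\kappa/2$, so $H_2$ is rejected. ∎
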